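\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vecspan}{span}
\newcommand{\proofpart}[2]{\par\smallskip\noindent
  \textit{\textbf{Part #1:} (#2)}\par\nopagebreak\noindent\ignorespaces}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Which Regularisers admit a Representer Theorem?\\
A Short Proof by Support Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study regularised interpolation in a uniformly convex, uniformly smooth Banach space. Schlegel proved that a regulariser on such a space admits a representer theorem exactly when it is a non-decreasing function of the norm, up to its values on countably many spheres where that function jumps. His argument carries an inequality around the sphere along a polygon of short tangents and then mollifies the regulariser. We give a short proof of the full theorem which needs neither construction. A one-line estimate shows that the support function of a truncated sublevel set has derivative zero on the unit sphere. It is therefore constant, and the theorem follows by the intermediate value theorem.

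\section{Introduction}
Finitely many measurements rarely determine a function, and regularisation is the standard way to choose among the functions that fit them. In \textit{regularised interpolation} one is given data $(x_i,y_i)$ and a \textit{regulariser} $\Omega\colon\B\to\R$, and solves
\begin{equation}\label{eq:problem}
  \min\{\Omega(f) : f\in\B,\ [f,x_i]=y_i \text{ for } i=1,\ldots,m\}.
\end{equation}
Classically $\B$ is a Hilbert space and $[\cdot,\cdot]$ its inner product. If $\Omega$ is a non-decreasing function of the norm, the \textit{representer theorem} provides a solution which is a linear combination of the $x_i$, so only $m$ numbers have to be computed (Kimeldorf and Wahba~\cite{KW}, Sch\"olkopf, Herbrich and Smola~\cite{SHS}). In a Banach space $[\cdot,\cdot]$ is a semi-inner product and the conclusion concerns dual elements (Micchelli and Pontil~\cite{MP}, Zhang and Zhang~\cite{ZZ}).

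\medskip
Argyriou, Micchelli and Pontil~\cite{AMP} proved that no other differentiable regulariser on a Hilbert space has this property. Dinuzzo and Sch\"olkopf~\cite{DS} weakened differentiability to lower semicontinuity, and Yu, Cheng, Schuurmans and Szepesv\'ari~\cite{YCSS} characterised the property in inner product spaces without any regularity assumption. Schlegel~\cite[Theorem 3.2]{S1} obtained the characterisation for \textit{arbitrary regularisers on uniformly convex, uniformly smooth Banach spaces}. This is the theorem we prove.

His proof of necessity starts from the fact that $\Omega$ cannot decrease along tangents to spheres and has three stages. A path made of two tangents gives monotonicity along rays. A polygon of many short tangents, whose accumulated drift from the sphere must be controlled, then spreads the bound to all directions. Lastly a radial mollification produces the closed form of $\Omega$. The extensions in~\cite{S2,S3} keep this scheme, and the Hilbert space proof in~\cite{DS} also rests on such a polygon.

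\medskip
We \textit{replace the polygon by a single inequality}. Let $A$ be a sublevel set of $\Omega$, cut off to a ball around the origin. The representer theorem makes $A$ invariant under the projections $x\mapsto[x,u]u$ with $\norm{u}=1$. Its support function $H$ hence satisfies $H(v)\geq[u,v]H(u)$ for nearby unit vectors $u,v$. As $[u,v]=1-o(\norm{u-v})$, this forces \textit{$H$ to have derivative zero on the sphere, however irregular $\Omega$ is}. One use of the intermediate value theorem then shows that $A$ is a ball up to boundary points. No mollification is needed either, because the closed form can be read off from $\Omega$ on a single ray.

Several ingredients come from earlier work. Testing with one constraint is from~\cite{AMP}, and so is the use of a vanishing derivative along spheres, which is there applied to $\Omega$ itself. The aim of showing that sublevel sets are balls is from~\cite{DS}. Reaching a prescribed point by two projections is a variant of the arguments for monotonicity along rays in~\cite{DS,S1}. Condition~\eqref{eq:monotone} below is the one found in~\cite{YCSS}, and sufficiency is the usual minimal norm argument, see~\cite{MP,ZZ,S3}. Sets invariant under projections onto lines were studied for their own sake by Fitzpatrick and Calvert~\cite{FC}, and in Euclidean space the link between such projections and support functions underlies the ``flowers'' discussed by Milman and Rotem~\cite{MR}. Our contribution is the support function argument in Lemma~\ref{lem:ball}. We do not rely on any result of these papers.

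\medskip
Section~\ref{sec:sip} proves the few properties of semi-inner products that we need. In Section~\ref{sec:main} we state the theorem, prove two lemmas and deduce the theorem from them. Section~\ref{sec:solution} notes that the proof also identifies the solution.

\subsection{Notation}
We write $\N_m=\{1,\ldots,m\}$. Throughout, $\B$ is a real Banach space of dimension at least two which is uniform in the sense defined below, and $S$ is its unit sphere. Any two points of $\B\setminus\{0\}$ are joined in that set by at most two segments, so $\B\setminus\{0\}$ and its continuous image $S$ are connected. The outputs $y_i$ lie in a set $Y\subseteq\R$ which contains $0$ and some non-zero number, for example $Y=\R$. The conditions on the dimension and on $Y$ are tacit in~\cite{S1}. Remark~\ref{rem:hypotheses} shows that they are needed.

\begin{definition}[Uniform Banach space]
  We call $\B$ uniform if it is both
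  \begin{enumerate}[label=(\roman*)]
  \item uniformly convex: if $u_n,v_n\in S$ and $\norm{u_n+v_n}\to2$, then $\norm{u_n-v_n}\to0$;
  \item uniformly smooth: $\rho(\delta)=o(\delta)$ as $\delta\to0$, where
  \[
    \rho(\delta)=\sup\left\{\tfrac12\bigl(\norm{v+z}+\norm{v-z}\bigr)-1 : v\in S,\ \norm{z}=\delta\right\}.
  \]
  \end{enumerate}
\end{definition}

Besides the Hahn--Banach theorem we use two textbook facts, see e.g.\ Brezis~\cite{B}. A non-empty closed convex subset of a uniformly convex Banach space has exactly one element of least norm. A linear functional which vanishes on the common kernel of finitely many others lies in their span.

\section{Semi-inner products}\label{sec:sip}
By Hahn--Banach every $x\in\B$ has a \textit{dual element} $x^*\in\B^*$ with $\norm{x^*}=\norm{x}$ and $x^*(x)=\norm{x}^2$. The semi-inner product of Lumer~\cite{L} and Giles~\cite{G} is $[z,x]=x^*(z)$. It is linear in $z$ and satisfies $[x,x]=\norm{x}^2$ and $|[z,x]|\leq\norm{z}\norm{x}$. The next statements are standard, and we include their proof for completeness.

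\begin{proposition}\label{prop:sip}\leavevmode
  \begin{enumerate}[label=(\roman*)]
  \item For $u,v\in S$ we have $0\leq1-[u,v]\leq2\rho(\norm{u-v})$.
  \item For fixed $z\in\B$ and $v\in S$ we have $[z,v]=\frac{\mathrm{d}}{\mathrm{d}t}\norm{v+tz}\big|_{t=0}$, and this is a continuous function of $v\in S$.
  \item Dual elements are unique, $(cx)^*=cx^*$ for $c\in\R$, and $x\mapsto x^*$ is injective.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For $v\in S$ the two numbers $\norm{v\pm z}-[v\pm z,v]$ are non-negative and their sum is at most $2\rho(\norm{z})$. Hence
  \[
    0\leq\norm{v+z}-1-[z,v]\leq2\rho(\norm{z}).
  \]
  Taking $z=u-v$ gives (i). Replacing $z$ by $tz$ shows that the continuous functions $v\mapsto(\norm{v+tz}-1)/t$ converge to $[z,v]$ uniformly on $S$ as $t\to0$, which gives (ii).

  By (ii) the norm determines $v^*$, so by scaling all dual elements are unique. As $cx^*$ is a dual element of $cx$, it equals $(cx)^*$. Finally, if $x^*=w^*$ then $\norm{x}=\norm{w}$ and $2\norm{x}^2=x^*(x+w)\leq\norm{x}\norm{x+w}$, so $x=w$ by uniform convexity.
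\end{proof}

\section{Characterisation of Admissible Regularisers}\label{sec:main}
We use the notion of admissibility from~\cite{S1}.

\begin{definition}[Admissible Regulariser]
  A function $\Omega\colon\B\to\R$ is admissible if, whenever $m\in\N$ and the data $(x_i,y_i)\in\B\times Y$, $i\in\N_m$, can be interpolated, problem~\eqref{eq:problem} has a solution $f_0$ with $f_0^*\in\vecspan\{x_i^* : i\in\N_m\}$.
\end{definition}

For a non-decreasing $h\colon[0,\infty)\to\R$ let $h_-$ and $h_+$ denote its left and right limits, with $h_-(0)=h(0)$.

\begin{theorem}[Schlegel~\cite{S1}]\label{thm:main}
  The admissible functions $\Omega\colon\B\to\R$ are exactly those for which there is a non-decreasing $h\colon[0,\infty)\to\R$ with
  \begin{equation}\label{eq:form}
    h_-([f,f])\leq\Omega(f)\leq h_+([f,f])\qquad\text{for all } f\in\B.
  \end{equation}
  To spell this out, let $\mathcal{R}$ be the at most countable set of radii $r$ such that $h$ jumps at $r^2$. Then $\Omega(f)=h([f,f])$ whenever $\norm{f}\notin\mathcal{R}$, while on a sphere of radius $r\in\mathcal{R}$ the values of $\Omega$ are arbitrary numbers between $h_-(r^2)$ and $h_+(r^2)$.
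\end{theorem}

The heart of the proof is a lemma about sets. For $u\in S$ let
\[
  P_ux=[x,u]\,u.
\]
This is a projection onto the line through $u$, and $\norm{P_ux}\leq\norm{x}$.

\begin{lemma}\label{lem:ball}
  Let $A\subset\B$ satisfy $P_uA\subset A$ for all $u\in S$, and suppose that $M=\sup_{x\in A}\norm{x}$ is positive and finite. Then $A$ contains every $f$ with $\norm{f}<M$.
\end{lemma}

\begin{proof}\leavevmode
  \proofpart{1}{The support function of $A$ is constant on $S$}
  Put $H(v)=\sup_{x\in A}[x,v]$ for $v\in S$. Let $x\in A$ and $u,v\in S$. Since $P_ux\in A$ we have $H(v)\geq[x,u][u,v]$, so by Proposition~\ref{prop:sip}(i)
  \[
    [x,u]-H(v)\leq[x,u]\bigl(1-[u,v]\bigr)\leq2M\rho(\norm{u-v}).
  \]
  Taking the supremum over $x$ and then exchanging $u$ and $v$ gives
  \[
    |H(u)-H(v)|\leq2M\rho(\norm{u-v})=o(\norm{u-v}).
  \]
  As $w\mapsto w/\norm{w}$ is locally Lipschitz, the function $w\mapsto H(w/\norm{w})$ has derivative zero at every point of the connected open set $\B\setminus\{0\}$. So $H$ is constant. The constant is $M$, because $H\leq M$ and $H(x/\norm{x})\geq\norm{x}$ for every non-zero $x\in A$.

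  \proofpart{2}{Two projections reach $f$}
  Write $f=re$ with $e\in S$ and $0\leq r<M$. Since $H(e)=M$ there is $x\in A$ with $[x,e]>r$. The function $u\mapsto[x,u][u,e]$ is continuous on $S$ by Proposition~\ref{prop:sip}(ii). It exceeds $r$ at $u=e$ and vanishes at any unit vector in $\ker e^*\neq\{0\}$. As $S$ is connected, it equals $r$ at some $u\in S$, and then
  \[
    f=[x,u][u,e]\,e=P_eP_ux\in A.\qedhere
  \]
\end{proof}

Applying this to sublevel sets turns admissibility into a monotonicity condition.

\begin{lemma}\label{lem:monotone}
  Admissibility of $\Omega$ is equivalent to
  \begin{equation}\label{eq:monotone}
    \Omega(f)\leq\Omega(g)\qquad\text{whenever }\norm{f}<\norm{g}.
  \end{equation}
\end{lemma}

\begin{proof}\leavevmode
  \proofpart{1}{Admissible $\Rightarrow$ monotone}
  Let $x\in\B$ and $u\in S$, and choose $c\neq0$ with $c[x,u]\in Y$. The single data point $(cu,c[x,u])$ imposes the constraint $[f,u]=[x,u]$, which $x$ satisfies. By Proposition~\ref{prop:sip}(iii) the solution provided by admissibility is a multiple of $u$, and by the constraint it is $P_ux$. Thus $\Omega(P_ux)\leq\Omega(x)$. For any $g\neq0$ the set
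  \[
    A=\{x\in\B : \norm{x}\leq\norm{g},\ \Omega(x)\leq\Omega(g)\}
  \]
  is therefore invariant under every $P_u$. It contains $g$, so Lemma~\ref{lem:ball} applies with $M=\norm{g}$ and gives~\eqref{eq:monotone}.

  \proofpart{2}{Monotone $\Rightarrow$ admissible}
  Take data which can be interpolated. The interpolants form a non-empty closed affine set, so there is a unique interpolant $f_0$ of least norm. All others have strictly larger norm, so $f_0$ solves~\eqref{eq:problem} by~\eqref{eq:monotone}. If $f_0=0$ then $f_0^*=0$ and we are done. Otherwise let $v=f_0/\norm{f_0}$. For $z\in\bigcap_i\ker x_i^*$ the function $t\mapsto\norm{v+tz}$ is minimal at $t=0$, so $v^*(z)=0$ by Proposition~\ref{prop:sip}(ii). Hence $f_0^*=\norm{f_0}v^*$ lies in the span of the $x_i^*$.
\end{proof}

It remains to see that~\eqref{eq:form} is a restatement of~\eqref{eq:monotone}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
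  Let $\Omega$ be admissible, so that~\eqref{eq:monotone} holds. Fix $e\in S$ and put $h(t)=\Omega(\sqrt{t}\,e)$. By~\eqref{eq:monotone} this function is non-decreasing, $h(s)\leq\Omega(f)$ for $s<[f,f]$, and $\Omega(f)\leq h(t)$ for $t>[f,f]$. Together with $h(0)=\Omega(0)$ this gives~\eqref{eq:form}.

  Conversely, if~\eqref{eq:form} holds and $\norm{f}<\norm{g}$, then
  \[
    \Omega(f)\leq h_+([f,f])\leq h_-([g,g])\leq\Omega(g),
  \]
  so $\Omega$ is admissible by Lemma~\ref{lem:monotone}.
\end{proof}

\begin{remark}\label{rem:hypotheses}
  The standing conditions on the dimension and on $Y$ exclude only cases in which the statement is false. On $\B=\R$ the function $\max\{t,0\}$ is admissible, since the interpolants form a single point unless all $x_i$ vanish, but it violates~\eqref{eq:monotone}. If $Y=\{0\}$, every function with a global minimum at the origin is admissible.

  If $Y$ is non-empty and $0\notin Y$, as for $Y=\{-1,1\}$, the origin is never an interpolant and $\Omega(0)$ is unrestricted. The theorem then holds with $f\neq0$ in~\eqref{eq:form} and $h$ defined on $(0,\infty)$. The proof is the same, with~\eqref{eq:monotone} restricted to $f\neq0$ and with $0$ added to the set $A$ in Lemma~\ref{lem:monotone}, because the output $0$ was only used when $P_ux=0$.
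\end{remark}

\section{The regulariser does not affect the solution}\label{sec:solution}
The solution constructed in Lemma~\ref{lem:monotone} was chosen without reference to $\Omega$. We thus also recover the second result of Schlegel's paper~\cite[Theorem 4.1]{S1}.

\begin{corollary}
  Let $\Omega$ be admissible and suppose the data can be interpolated. Then the interpolant $f_0$ of least norm is the unique solution of~\eqref{eq:problem} whose dual element lies in $\vecspan\{x_i^* : i\in\N_m\}$.
\end{corollary}

\begin{proof}
  The proof of Lemma~\ref{lem:monotone} shows that $f_0$ is such a solution. If $f_1$ is one too, then $f_1^*$ is constant on the set of interpolants, so $\norm{f_1}^2=f_1^*(f_0)\leq\norm{f_1}\norm{f_0}$. Hence $\norm{f_1}\leq\norm{f_0}$, which means $f_1=f_0$.
\end{proof}

\end{document}
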